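# Minimax estimation of a conditional density with a singular component on unknown curves

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* 62G07, 62C20, 62H05

*Keywords:* Conditional density; Copula; Minimax lower bound; Singular component

**Abstract.** A copula-based conditional density estimator has been applied to the Cuadras–Augé model by leaving out the observations on its singular curve. We study what is possible when these observations are not identified. Near a given point, let the conditional law consist of an $s$-Hölder density and at most $q$ atoms that move along unknown $\gamma$-Hölder curves, $0<\gamma\le1$. Let the covariate density be bounded away from zero and infinity there. For known parameters, we prove that the minimax absolute error for the density at the point has exact order $n^{-s/(2s+2+\kappa)}$, where $\kappa=q(1/\gamma-1)/(q+1)$. The lower bound already holds for copulas. Lipschitz curves leave the usual rate unchanged, and so do monotone curves. Rougher curves cost a power of $n$, and this power increases with their number.

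## 1. Introduction

Consider a random pair $(X,Y)$ with law $H$, continuous marginal distribution functions $F$ and $G$, and copula $C$. As a measure, $C$ is the sum of a part with a density $c$ and a singular part; see [15]. If $G$ has a density $g$, the absolutely continuous part of the law of $Y$ given $X=x$ has density

$$f_x(y)=c\{F(x),G(y)\}g(y).\tag{1}$$

For absolutely continuous $C$, Faugeras [7] based a kernel estimator on (1). Janssen, Swanepoel and Veraverbeke [10] proposed a smooth Bernstein estimator. Under second-order smoothness they obtained the rate $n^{-4/13+\varepsilon}$, close to the benchmark $n^{-1/3}$.

The simulations in [10] go beyond this theory, since they include the Cuadras–Augé copula, which puts mass on the diagonal. Remark 4 of [10] explains that only off-diagonal points enter the estimator in that case. This requires knowing which observations are singular. When the margins are unknown, even the diagonal becomes an unknown curve $y=G^{-1}\{F(x)\}$.

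We determine how far the usual rate extends without this information. Suppose that, locally,

$$\Pr(Y\in dy\mid X=x)=f_x(y)\,dy+\sum_{i=1}^q\pi_i(x)\,\delta_{\psi_i(x)}(dy),\tag{2}$$

with unknown weights $\pi_i$ and unknown curves $\psi_i$. Assume that $f_x(y)$ is $s$-Hölder in $(x,y)$, that the curves are $\gamma$-Hölder with $\gamma\le1$, and that the density of $X$ is locally bounded away from zero and infinity. We show that the pointwise minimax rate is

$$n^{-s/(2s+2+\kappa)},\qquad \kappa=\frac{q}{q+1}\Big(\frac1\gamma-1\Big).\tag{3}$$

For monotone curves the rate is (3) with $\kappa=0$. There are no logarithmic factors. For $\gamma<1$ the exponent changes with $q$, although a finite union of graphs has no larger dimension than its largest member.

The upper bound uses the fact that $q$ graphs cannot meet $q+1$ separated cells in a sufficiently thin vertical strip. The lower bound uses two systems of $q$ random curves, weighted so that the resulting random laws have the same moment measures up to order $q$.

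Section 2 contains the theorem, its proof, an extension to an arbitrary continuous $F$ when the curves are not too rough, and a comparison with earlier work. Section 3 gives examples.

## 2. The minimax rate for the conditional density

Fix a closed square $W=I\times I'\subset(0,1)^2$ with centre $(x_0,y_0)$. Fix also $s>0$, $L>1$, $\gamma\in(0,1]$ and an integer $q\ge1$. We use the following conditions.

(a) On $I$, the variable $X$ has a density with values in $[1/L,L]$.

(b) Relation (2) holds on $W$ with measurable $\pi_i\ge0$. On $W$, the function $f(x,y)=f_x(y)$ and its partial derivatives of order less than $s$ are bounded by $L$. Those of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$.

(c) $|\psi_i(x)-\psi_i(x')|\le L|x-x'|^\gamma$ for all $i$ and all $x,x'\in I$.

(c′) Each $\psi_i$ is monotone on $I$.

Let $\mathcal P_\gamma$ be the class of laws satisfying (a), (b), (c), and $\mathcal P_{\rm mon}$ the class satisfying (a), (b), (c′). Let $\mathcal C$ be the class of copulas with $1/2\le c\le3/2$. For estimators $T$ based on $n$ independent observations, put

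$$\mathcal R_n(\mathcal P)=\inf_T\sup_{H\in\mathcal P}\mathrm E_H|T-f_{x_0}(y_0)|.$$

Constants implied by $\lesssim$ and $\asymp$ depend only on $s,q,\gamma,L,W$.

**Theorem.** *With $\kappa$ as in (3), as $n\to\infty$,*

$$\mathcal R_n(\mathcal P_\gamma)\asymp\mathcal R_n(\mathcal P_\gamma\cap\mathcal C)\asymp n^{-s/(2s+2+\kappa)},$$

$$\mathcal R_n(\mathcal P_{\rm mon})\asymp\mathcal R_n(\mathcal P_{\rm mon}\cap\mathcal C)\asymp n^{-s/(2s+2)}.$$

Throughout the proof, $n$ is large, $\kappa=0$ in the monotone case, and $h=n^{-1/(2s+2+\kappa)}$. The claimed rate is then $h^s$. The standard facts about Poisson processes that we use are in [11].

### 2.1. Proof of the upper bound

We first construct a test. Exponential transforms have been used against one-sided contamination in [5]. Here we multiply such transforms over several cells.

**Lemma 1.** *Fix an integer $k\ge2$ and $D\ge1$, and put $B=8kD$. For $j\le J$ and $l\le k$, let $\Pi_{jl}$ be independent Poisson processes with finite intensity measures $\lambda_{jl}$. Let $g_{jl}$ be known bounded functions and put $\mu_{jl}=\int g_{jl}\,d\lambda_{jl}$. Let $0<\Delta\le v$ be known, and suppose that*

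$$\int g_{jl}^2\,d\lambda_{jl}\le v+2\mu_{jl}.\tag{4}$$

*Consider the hypotheses*

- *$\mathcal H_0$: all $\mu_{jl}\ge\Delta$, and $\min_l\mu_{jl}\le D\Delta$ for every $j$;*
- *$\mathcal H_1$: all $\mu_{jl}\ge B\Delta$.*

*There are $J_0$ and $\Gamma_0$, depending only on $k$ and $D$, such that for $J\ge J_0$ some test has both error probabilities at most $2\exp\{-\Gamma/(8\Gamma_0)\}$, where $\Gamma=J^{1/k}\Delta^2/v$.*

**Proof.** Take $\Gamma_0=14\{36(k+1)\}^{1/k}$ and $J_0=\lceil(2\Gamma_0B^2)^k\rceil$. The claim is trivial for $\Gamma<\Gamma_0$.

Suppose that $\Gamma_0\le\Gamma\le2\Gamma_0$. Put $\vartheta=\min(1,v^{-1/2})$, $v_0=\vartheta^2v=\min(1,v)$ and $t=\vartheta\Delta$. Then $Bt\le1$ and $t\le v_0$. Define

$$V_{jl}=1-\prod_{z\in\Pi_{jl}}\{1-\vartheta g_{jl}(z)\}.$$

Dropping indices, the Poisson generating functional and (4) give

$$m:=\mathrm EV=1-e^{-\vartheta\mu},$$

$$\operatorname{var}V=e^{-2\vartheta\mu}\big(e^{\vartheta^2\int g^2d\lambda}-1\big)\le e^{v_0}-e^{-2\vartheta\mu}\le2v_0+2m.$$

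Under either hypothesis $m\ge t/2$. Hence $\mathrm EV^2\le2v_0+3m\le\rho m$, where $\rho=7v_0/t$. Put

$$T_j=\prod_lV_{jl}-2Dt\sum_l\prod_{l'\ne l}V_{jl'},\qquad M_j=\prod_lm_{jl},\qquad S_j=2Dt\sum_l\frac1{m_{jl}}.$$

Then $\mathrm ET_j=M_j(1-S_j)$. Under $\mathcal H_0$ some $m_{jl}\le Dt$, so $S_j\ge2$. Under $\mathcal H_1$ all $m_{jl}\ge Bt/2$, so $S_j\le1/2$. The means are thus all negative in the first case and all positive in the second. In both cases, since $2Dt\le\rho$,

$$|\mathrm ET_j|\ge M_j(1+S_j)/3,\qquad \mathrm ET_j^2\le(k+1)\rho^kM_j(1+S_j).$$

By Chebyshev's inequality, $\sum_jT_j$ fails to have the sign of its mean with probability at most

$$\frac{9(k+1)\rho^k}{\sum_jM_j(1+S_j)}\le\frac{9(k+1)\rho^k}{J(t/2)^k}=9(k+1)(14/\Gamma)^k\le\frac14.$$

For larger $\Gamma$, split each process at random into $r=\lfloor\Gamma/\Gamma_0\rfloor$ independent parts. This divides $\mu_{jl}$, $v$, $\Delta$ and $\Gamma$ by $r$. By Hoeffding's inequality, a majority vote of the $r$ tests errs with probability at most $e^{-r/8}$. □

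*Step 1: candidates.* Take $k=q+1$ under (c) and $k=4q^2$ under (c′). Put $D=3L^2$ and $B=8kD$. Use a Poisson number of observations with mean $n/2$, and split them into $k$ independent Poisson processes of intensity $n_1H$, where $n_1=n/(2k)$. If that number exceeds $n$, return zero. This event has exponentially small probability, and our estimator will be bounded. The randomization can be removed at the end by Jensen's inequality.

Let $\|\cdot\|$ be the supremum norm on $W_h=(x_0,y_0)+[-h,h]^2$. Choose $\varepsilon\asymp h^s$ so that every $f$ in (b) is within $\varepsilon/2$ of its Taylor polynomial. Let $\mathcal N$ be a maximal $\varepsilon/2$-separated set of polynomials of degree less than $s$ and norm at most $2L$. Some $p_0\in\mathcal N$ satisfies $\|f-p_0\|\le\varepsilon$.

Consider $p,p'\in\mathcal N$ with $d=\|p-p'\|\ge2B\varepsilon$. By equivalence of norms on polynomials, $\|\nabla(p-p')\|\lesssim d/h$. After exchanging $p$ and $p'$ if necessary, we therefore have $p'-p\ge d/2$ on a square in $W_h$ of side $a_0h$, where $a_0>0$ depends only on $s$.

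*Step 2: cells.* Divide this square into $J$ equal columns. We choose $k$ cells $A_{jl}\times R_{jl}$ in column $j$, of common area $\alpha\asymp h^2/J$, so that at least one of them meets no graph.

Under (c), take $J=\lceil A_1h^{1-1/\gamma}\rceil$ with a large constant $A_1\ge J_0$. Divide each column into $2k$ equal rows and keep every second row. For large $A_1$, the oscillation of a curve over a column is smaller than the height of a row. Each graph then meets at most one of the $q+1$ retained cells.

Under (c′), take $J=J_0$ and partition each column by a $2q\times2q$ grid. A monotone graph meets at most $4q-1$ cells, and $q(4q-1)<k$.

*Step 3: testing $p$ against $p'$.* Let $\Pi_{jl}$ be the restriction of the $l$th process to $A_{jl}\times\mathbb R$. These restrictions are independent. Put $e=d/(2B)\in[\varepsilon,L/2]$ and

$$g_{jl}(x,y)=\mathbf 1(y\in R_{jl})-\tau_{jl}(x),\qquad \tau_{jl}(x)=\int_{R_{jl}}\{p(x,y')-2e\}\,dy'.$$

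By (2),

$$\mathrm E(g_{jl}\mid X=x)\ge\int_{R_{jl}}(f-p+2e)(x,y)\,dy,\tag{5}$$

with equality if the cell meets no graph. If $\|f-p\|\le\varepsilon$, the integrand lies in $[e,3e]$. If $\|f-p'\|\le\varepsilon$, it is at least $Be$. By (a), these two cases imply $\mathcal H_0$ and $\mathcal H_1$ respectively, with $\Delta=n_1\alpha e/L$.

Moreover, $g^2=(1-2\tau)g+\tau(1-\tau)$ and $|\tau|\le3L|R_{jl}|\le1/2$. The conditional mean in (5) is nonnegative in both cases, so (4) holds with $v=3L^2n_1\alpha\ge\Delta$. Finally,

$$\Gamma\asymp nh^2J^{-(k-1)/k}d^2\asymp nh^{2+\kappa}d^2\asymp(d/\varepsilon)^2.\tag{6}$$

*Step 4: selection.* We combine the tests by Birgé's method [4]. Let $\mathcal D(p)$ be the largest distance from $p$ to a candidate that beats it, or zero if there is none. Let $\hat p$ minimize $\mathcal D$.

If $\|\hat p-p_0\|\ge2B\varepsilon$, one of these two candidates beats the other. Their distance is then at most $\max\{\mathcal D(\hat p),\mathcal D(p_0)\}=\mathcal D(p_0)$. The number of candidates within $i\varepsilon$ of $p_0$ is bounded by a fixed polynomial in $i$. Lemma 1, (6) and a union bound therefore give $\mathrm E\mathcal D(p_0)\lesssim\varepsilon$. Consequently

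$$\mathrm E|\hat p(x_0,y_0)-f_{x_0}(y_0)|\lesssim h^s.\qquad\square$$

### 2.2. Two lemmas for the lower bound

The first lemma provides random curves. Property (iii) is a form of Berman's local nondeterminism [3].

**Lemma 2.** *Let $\gamma<1$. There is a probability density $\phi\in C^{\lceil s\rceil}(\mathbb R)$, supported by $[-1/2,1/2]$ and with $\phi(0)>0$, for which the following holds. For each $J$ there are independent random elements $\omega_0,\dots,\omega_J,\eta_1,\dots,\eta_J$ and a random function $\xi:[0,J]\to[-1/2,1/2]$ such that:*

*(i) $|\xi(t)-\xi(t')|\lesssim|t-t'|^\gamma$, and on $[j-1,j]$ the function $\xi$ depends only on $(\omega_{j-1},\omega_j,\eta_j)$.*

*(ii) For every $t$, $\xi(t)$ has density $\phi$.*

*(iii) Let $j-1=t_0<t_1<\dots<t_r<j$ and $d_i=\min(t_i-t_{i-1},j-t_i)$. Given $\omega=(\omega_0,\dots,\omega_J)$, the vector $(\xi(t_1),\dots,\xi(t_r))$ has a density bounded by $\prod_{i=1}^rA_2d_i^{-\gamma}$, where $A_2$ depends only on $s$ and $\gamma$.*

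**Proof.** Take independent variables $\omega_j$, uniform on $[0,1]$, and $\eta_{jkl}$, uniform on $[-1,1]$. For $u\in[0,1]$ define

$$\zeta(j-1+u)=\omega_{j-1}\min(1,2-2u)+\omega_j\min(1,2u)+\sum_{k\ge1}\sum_{l=1}^{2^k-1}2^{-k\gamma}\eta_{jkl}(1-|2^ku-l|)_+.$$

Level $k$ of the series is bounded by $2^{-k\gamma}$, has Lipschitz constant at most $2^{1+k(1-\gamma)}$, and vanishes at $u=0$ and $u=1$. Hence $\zeta$ is bounded and $\gamma$-Hölder on $[0,J]$, with deterministic constants.

For each $u$, one of $\omega_{j-1},\omega_j$ has coefficient 1. Thus $\zeta(t)$ is uniform modulo 1, and $2\operatorname{dist}\{\zeta(t),\mathbb Z\}-1/2$ is uniform on $[-1/2,1/2]$. Let $\xi$ be the average of $\lceil s\rceil+2$ independent copies of this folded process, and let $\omega_j,\eta_j$ collect the variables of all copies. This gives (i) and (ii), with $\phi$ a B-spline.

For (iii), choose $k_i$ with $d_i/4<2^{-k_i}\le d_i/2$, and let $l_i$ be an integer nearest to $2^{k_i}(t_i-j+1)$. The coefficient of $\eta_{jk_il_i}$ is at least $2^{-k_i\gamma}/2$ in $\zeta(t_i)$, and is zero in $\zeta(t_1),\dots,\zeta(t_{i-1})$. Given all other variables, $(\zeta(t_i))_i$ is therefore a triangular affine image of $r$ independent uniform variables. Its density is at most $\prod_i(4/d_i)^\gamma$. Since $\zeta$ is bounded, folding and averaging multiply this bound by at most the $r$th power of a constant. □

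Integrating successively in $t_r,\dots,t_1$ gives

$$\int_{j-1<t_1<\dots<t_r<j}\prod_id_i^{-\gamma}\,dt\le\{2/(1-\gamma)\}^r.\tag{7}$$

Continuity of the curves makes neighbouring columns dependent. The next lemma shows that it still suffices to compare $q$ columns at a time.

**Lemma 3.** *Let $\omega_0,\dots,\omega_J$ be independent and let $Q=\bigotimes_{j=1}^JQ_j$ be a product probability measure. Let $\Lambda_j,\Lambda'_j$ be probability densities with respect to $Q_j$ that depend on $(\omega_{j-1},\omega_j)$. Assume that, for every $\omega$, they are at least $1/2$ and within $\sigma$ of 1 in $L^2(Q_j)$. Put $Z_U=\mathrm E_\omega\prod_{j\in U}\Lambda_j$, define $Z'_U$ likewise, and assume that*

$$\|Z_U-Z_U'\|_{L^2(Q)}\le\beta\qquad\text{whenever }|U|\le q.$$

*If $\sigma\le\{(q+1)2^{q+3}\}^{-1}$, the laws $P,P'$ with densities $Z_{\{1,\dots,J\}},Z'_{\{1,\dots,J\}}$ satisfy*

$$\mathrm{KL}(P,P')\lesssim J(\beta+\sigma^{q+1})^2.$$

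**Proof.** Set $\Lambda_j=1$ for $j\le0$, and write $Z_j=Z_{\{1,\dots,j\}}$ and $p_j=Z_j/Z_{j-1}$. Primed quantities are defined in the same way. The conditional density $p_j$ is a posterior average of $\Lambda_j$. Thus $p_j\ge1/2$ and $\|p_j-1\|_{L^2(Q_j)}\le\sigma$.

Put $\|u\|_j^2=\int u^2Z_{j-1}\,dQ$ and $e_j=\|p_j-p'_j\|_j$. The chain rule and the inequality $\mathrm{KL}\le\chi^2$ give

$$\mathrm{KL}(P,P')\le2\sum_je_j^2.\tag{8}$$

Fix $j$. For $1\le k\le q$ define

$$K_k=\mathrm E_\omega\prod_{i=j-k+1}^j(\Lambda_i-1),\qquad R_k=\frac{Z_{j-1}}{Z_{j-k-1}}=\prod_{i=j-k}^{j-1}p_i.$$

Put also $R_{q+1}=R_q$ and

$$K_{q+1}=\frac1{Z_{j-q-1}}\,\mathrm E_\omega\Big\{\prod_{i=j-q}^j(\Lambda_i-1)\prod_{i<j-q}\Lambda_i\Big\}.$$

In $(\Lambda_j-1)\prod_{i<j}\Lambda_i$, write $\Lambda_{j-1}=1+(\Lambda_{j-1}-1)$. In the second resulting term do the same with $\Lambda_{j-2}$, and continue down to $\Lambda_{j-q}$. Whenever the summand 1 is taken, the factors on its two sides involve disjoint sets of the $\omega_i$. Hence

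$$p_j-1=\sum_{k=1}^{q+1}\frac{K_k}{R_k},\qquad p_j-p'_j=\sum_{k=1}^{q+1}\Big\{\frac{K_k-K'_k}{R_k}+\frac{K'_k}{R'_k}\Big(\frac{R'_k}{R_k}-1\Big)\Big\}.\tag{9}$$

We bound the three expressions on the right.

First, for $k\le q$, expanding the product gives $\|K_k-K'_k\|_{L^2(Q)}\le2^q\beta$. For fixed coordinates before $j-q$, Minkowski's inequality bounds the norms of $K_{q+1}$ and $K'_{q+1}$ in $L^2(Q_{j-q}\otimes\dots\otimes Q_j)$ by $\sigma^{q+1}$. Also $Z_{j-1}/R_k^2\le2^qZ_{j-k-1}$ for $k\le q$. It follows that

$$\|(K_k-K'_k)/R_k\|_j\lesssim\beta+\sigma^{q+1},\qquad k\le q+1.$$

Second, $|\Lambda'_i-1|\le\Lambda'_i$ and $1\le2\Lambda'_i$. For every value of the coordinates before $j$, Minkowski's inequality therefore gives

$$\|K'_k/R'_k\|_{L^2(Q_j)}\le\frac{2\sigma}{Z'_{j-1}}\,\mathrm E_\omega\prod_{i<j}\Lambda'_i=2\sigma.$$

Third, put $r_i=p'_i/p_i$. Then $\mathrm E_P(r_i-1)^2\le2e_i^2$, and the conditional mean of $r_i^2$ given the earlier coordinates is at most $2(1+\sigma^2)\le4$. From the identity $\prod_ir_i-1=\sum_i(r_i-1)\prod_{i'>i}r_{i'}$ we obtain

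$$\|R'_k/R_k-1\|_{L^2(P)}\le2^{q+1}\max_{i<j}e_i.$$

Inserting these bounds in (9) gives, for a constant $A$ depending only on $q$,

$$e_j\le A(\beta+\sigma^{q+1})+(q+1)2^{q+2}\sigma\max_{i<j}e_i.$$

The coefficient of the maximum is at most $1/2$. By induction $e_j\le2A(\beta+\sigma^{q+1})$, and (8) completes the proof. □

### 2.3. Proof of the lower bound

We use Le Cam's argument. Suppose that the target is constant under each of two priors, and that the two mixture laws of the sample are at total variation distance at most $1/2$. Then the minimax risk is at least a quarter of the difference between the two target values.

If $\kappa=0$, compare the copula densities 1 and $1+c_0h^s\varphi\{(x-x_0)/h\}\varphi\{(y-y_0)/h\}$. Here $\varphi$ is smooth and compactly supported, with $\int\varphi=0$ and $\varphi(0)=1$. Their $\chi^2$ divergence is $O(c_0^2/n)$, so a small $c_0$ gives the result. From now on $\gamma<1$.

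*Step 1: the priors.* Put

$$\varepsilon=c_0h^s,\qquad J=\lfloor c_1h^{1-1/\gamma}\rfloor,\qquad w=h/J.$$

The constant $c_0$ is chosen last, and implied constants do not depend on it. Divide the square of side $h$ centred at $(x_0,y_0)$ into columns $S_1,\dots,S_J$ of width $w$.

Take independent copies $\xi_1,\dots,\xi_q$ of the process in Lemma 2, and let $\omega_j$ collect their variables at the point $j$. For $|x-x_0|\le h/2$ put

$$\psi_i(x)=y_0+h\,\xi_i\{(x-x_0+h/2)/w\},$$

and extend $\psi_i$ continuously by constants. Its Hölder constant is $O(hw^{-\gamma})=O(c_1^\gamma)$. Fix $c_1$ small enough for (c) to hold. Define

$$\mu_i(dx,dy)=h\phi\Big(\frac{x-x_0}h\Big)dx\,\delta_{\psi_i(x)}(dy),\qquad b(x,y)=\phi\Big(\frac{x-x_0}h\Big)\phi\Big(\frac{y-y_0}h\Big).$$

We identify densities with measures. By Lemma 2(ii), $\mathrm E\mu_i=b$. Moreover, $\mu_i$ and $b$ have the same first marginal.

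The map $a\mapsto(\sum_ia_i^r)_{r=1}^q$ on $\mathbb R^q$ has a nonzero Vandermonde Jacobian at points with distinct coordinates. Write $|a|=\sum_ia_i$. The inverse function theorem yields $a,a'\in(0,1)^q$ such that

$$|a|<1,\qquad|a'|<1,\qquad|a|\ne|a'|,\qquad\sum_ia_i^r=\sum_i(a_i')^r\quad(2\le r\le q).\tag{10}$$

On $[0,1]^2$ define

$$\Xi_a=(1-|a|)b+\sum_ia_i\mu_i,\qquad H_a=(1-\varepsilon b)+\varepsilon\Xi_a.$$

For small $c_0$, the random law $H_a$ belongs to $\mathcal P_\gamma$ and has a uniform first marginal. Its target value is $1-\varepsilon|a|\phi(0)^2$. The targets for $a$ and $a'$ thus differ by a constant multiple of $\varepsilon$.

For a bounded function $u$, the mean of $\int u\,d\Xi_a$ does not depend on $a$. Its $r$th cumulant, for $r\ge2$, is $\sum_ia_i^r$ times that of $\int u\,d\mu_1$. By (10) and polarization,

$$\mathrm E\,\Xi_a^{\otimes r}=\mathrm E\,\Xi_{a'}^{\otimes r},\qquad r\le q.\tag{11}$$

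*Step 2: likelihood ratios.* Observe a Poisson process of intensity $2nH_a$. Let $P$ be its mixture law, and $P'$ the corresponding law for $a'$. Outside the columns, the process is independent of the curves and has the same law in both cases. Put $\lambda=2n(1-\varepsilon b)$, whose density is at least $n$. Let $Q_j$ be the Poisson law with intensity $\lambda$ on $S_j$.

We have $\Xi_a(dx,dy)=h\phi\{(x-x_0)/h\}\,dx\,\Xi_x(dy)$, where $\Xi_x$ is a probability measure. Take $x_1<\dots<x_r$ in one column, and define $d_i$ from the rescaled points as in Lemma 2. The probability measure $\mathrm E(\bigotimes_i\Xi_{x_i}\mid\omega)$ has a density bounded by $h^{-r}\prod_iA_2d_i^{-\gamma}$, where we take $A_2\ge\|\phi\|_\infty$. To see this, assign each point to a curve or to the smooth part of $\Xi_x$. Then apply Lemma 2(iii) to each curve, noting that removing points can only increase the remaining $d_i$.

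The integral of the square of a probability density is at most its supremum. It follows from (7) that $\mathrm E\{(2n\varepsilon\Xi_a)^{\otimes r}\mid\omega\}$ has a density $\rho_r$ with respect to $\lambda^{\otimes r}$ on $S_j^r$, and that

$$\int\rho_r^2\,d\lambda^{\otimes r}\le r!\,\sigma^{2r},\qquad\sigma^2=A_3n\varepsilon^2hw,\tag{12}$$

for a constant $A_3$. Our choices give

$$\sigma^2\asymp c_0^2J^{-1/(q+1)}.\tag{13}$$

In particular, $\sigma$ tends to zero as a power of $n$.

The mass $m=2n\varepsilon\Xi_a(S_j)$ is deterministic. By the multivariate Mecke formula, the conditional law of the process on $S_j$, given $\omega$, has $Q_j$-density

$$\Lambda_j(\Pi)=e^{-m}\sum_{E\subset\Pi}\rho_{|E|}(E),\qquad\rho_0=1.\tag{14}$$

For two densities of this form,

$$\int\Lambda\widetilde\Lambda\,dQ=\sum_{r\ge0}\frac1{r!}\int\rho_r\widetilde\rho_r\,d\lambda^{\otimes r}.\tag{15}$$

Indeed, split each pair of subsets of $\Pi$ into its intersection and its two differences. Then apply the Mecke formula and the identity $\int\rho_{r+k}(z,\cdot)\,d\lambda^{\otimes k}=m^k\rho_r(z)$.

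Let $D_z\Lambda(\Pi)=\Lambda(\Pi\cup\{z\})-\Lambda(\Pi)$ and $\Sigma_j=\int_{S_j}(D_z\Lambda_j)^2\lambda(dz)$. The same calculation applies to $D_z\Lambda_j$. With (12), we get, uniformly in $\omega$,

$$\|\Lambda_j-1\|_{L^2(Q_j)}^2\le\sum_{r\ge1}\sigma^{2r}\le2\sigma^2,\qquad \mathrm E_{Q_j}\Sigma_j\le\sum_{r\ge1}r\sigma^{2r}\le4\sigma^2.\tag{16}$$

Given $\omega$, the columns are independent. Thus $Z_U=\mathrm E_\omega\prod_{j\in U}\Lambda_j$ is the density of the process on $\bigcup_{j\in U}S_j$. It has the form (14), with unconditional moment densities. For $|U|\le q$, their squared norms are at most $r!(q\sigma^2)^r$. This follows from Jensen's inequality and (12), on distributing the $r$ points among the columns. By (11), the moment densities of order at most $q$ agree for $a$ and $a'$. Hence (15) gives

$$\|Z_U-Z'_U\|^2_{L^2(Q)}\le4\sum_{r>q}(q\sigma^2)^r\lesssim\sigma^{2(q+1)}.\tag{17}$$

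*Step 3: small values of $\Lambda_j$.* We use the lower-tail method of [2]. Wu's inequality [17] states that a Poisson functional $\Phi$ that is bounded above satisfies

$$\operatorname{Ent}(e^\Phi)\le\mathrm E\int e^\Phi\big(D_z\Phi\,e^{D_z\Phi}-e^{D_z\Phi}+1\big)\lambda(dz),$$

where $\operatorname{Ent}(V)=\mathrm E(V\ln V)-\mathrm EV\ln\mathrm EV$. The expression in parentheses is at most $(D_z\Phi)^2/2$ when $D_z\Phi\le0$.

By (14), both $\Lambda_j$ and $\Sigma_j$ increase when points are added. The Harris–FKG inequality [11] says that increasing Poisson functionals are nonnegatively correlated. Therefore, under $Q_j$ and for $t>0$,

$$\operatorname{Ent}(e^{-t\Lambda_j})\le\frac{t^2}2\mathrm E(e^{-t\Lambda_j}\Sigma_j)\le2t^2\sigma^2\,\mathrm Ee^{-t\Lambda_j}.$$

This bounds the derivative of $t^{-1}\ln\mathrm Ee^{-t\Lambda_j}$ by $2\sigma^2$. Hence $\ln\mathrm Ee^{-t(\Lambda_j-1)}\le2t^2\sigma^2$, and

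$$Q_j(\Lambda_j\le3/4)\le\exp\{-1/(128\sigma^2)\}.$$

Replace $\Lambda_j$ by $\max(\Lambda_j,3/4)$ divided by its integral, and do the same for $\Lambda'_j$. The new densities are at least $1/2$. Uniformly in $\omega$, the change in $L^2(Q_j)$ is smaller than every power of $n$. It therefore changes $P$ and $P'$ by $o(1)$ in total variation and preserves the order in (17).

Lemma 3 now applies, with $2\sigma$ in place of $\sigma$. By Pinsker's inequality and (13),

$$\mathrm{TV}(P,P')\lesssim J^{1/2}\sigma^{q+1}+o(1)\lesssim c_0^{q+1}+o(1).$$

With probability tending to one, the process has at least $n$ points, from which a sample of size $n$ can be drawn. For small $c_0$ we conclude that

$$\mathrm{TV}\big(\mathrm EH_a^{\otimes n},\mathrm EH_{a'}^{\otimes n}\big)\le1/4.\tag{18}$$

*Step 4: passing to copulas.* It remains to make the second marginal uniform. Let $\nu=\varepsilon\sum_ia_i\mu_i$, and let $\nu_j$ be the second marginal of its restriction to $S_j$. Lemma 2(iii) with $r=2$ and (7) give $\mathrm E\nu_j(R)^2\lesssim(\varepsilon w|R|)^2$ for every interval $R$. By the dyadic martingale theorem, $\nu_j$ almost surely has a density $\ell_j$, and $\mathrm E\int\ell_j^2\lesssim\varepsilon^2w^2h$.

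Put $\ell=\sum_j\ell_j$, $\bar\ell=\mathrm E\ell=O(\varepsilon h)$ and $V=\int(\ell-\bar\ell)^2$. Since $\ell_j$ and $\ell_{j'}$ are independent for $|j-j'|\ge2$,

$$n\mathrm EV\lesssim nJ\varepsilon^2w^2h\lesssim\sigma^2h\to0.\tag{19}$$

Fix $\theta>0$ such that $[0,\theta]$ is disjoint from $I\cup I'$, and let $\chi$ be the uniform density on $[0,\theta]$. On $\mathcal B=\{\ell>\theta/8\}$ we have $\ell\le2(\ell-\bar\ell)$. Consequently

$$\int_{\mathcal B}\ell^2\le4V,\qquad m_*:=\int_{\mathcal B}\ell\le\min(32V/\theta,\ \varepsilon h^2).$$

Modify $H_a$ twice. First, take the part of $\nu$ with $y\in\mathcal B$ and redistribute its second coordinate according to $\chi$. The second marginal now has density $1+\Psi$, where

$$\Psi=\ell\mathbf 1_{\mathcal B^c}-\bar\ell+m_*\chi,\qquad\int\Psi=0,\qquad|\Psi|\le\theta/4,\qquad\int\Psi^2\lesssim V.$$

Second, subtract the density $\chi(x)\Psi(y)$.

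The resulting law $C_a$ has uniform margins, and its absolutely continuous part has density in $[1/2,3/2]$. On $W$, this density and the curves are unchanged, and the weights have only been reduced. Hence $C_a\in\mathcal P_\gamma\cap\mathcal C$, with the same target value as $H_a$.

The first modification has total variation size $m_*$. The second takes place where the density was 1, so its chi-squared divergence is $O(V)$. Thus

$$\mathrm{TV}(H_a^{\otimes n},C_a^{\otimes n})\lesssim nV+(nV)^{1/2}.$$

The expectation of the right side tends to zero by (19). The same holds for $a'$. Together with (18) and Le Cam's argument, this proves the theorem. □

### 2.4. Consequences and comparison with earlier work

**Remark 1.** If the singular observations are labelled, their responses can be moved outside $I'$. The theorem then gives the rate $n^{-s/(2s+2)}$, whatever the curves. So $\kappa$ measures exactly the cost of the missing labels.

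**Remark 2.** If (c) is weakened to continuity, the minimax risk does not tend to zero, even for $q=1$ and within $\mathcal C$. Indeed, in Section 2.3 fix small $h$ and $\varepsilon$, independently of $n$, and let $J\to\infty$ for each $n$. Then $\sigma^2=O(1/J)$. The quantity $J\sigma^{2(q+1)}$, the truncation error and (19) all tend to zero, while the separation of the targets stays fixed.

**Remark 3.** The theorem concerns the maximal risk over a local smoothness class. It does not assert a loss at a fixed point away from fixed curves, and the copulas $C_a$ need not have smooth densities outside $W$. The estimator uses $s,q,\gamma,L$; adaptation to these parameters is not addressed.

An attraction of (1) is that it requires no density for $X$. This feature can be retained unless the curves are very rough.

**Corollary.** *Let $F$ be continuous and unknown, and let $x$ be a given point with $F(x)=x_0$. Assume that the law of $(F(X),Y)$ belongs to $\mathcal P_{\rm mon}$, or to $\mathcal P_\gamma$ with $1/\gamma<1+(q+1)(2s+1)$. Then the minimax rate for $f_x(y_0)$ is the one given in the theorem.*

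**Proof.** The lower bound follows by taking $F$ uniform. For the upper bound, let $\widehat F$ be the empirical distribution function of half of the covariates. For the other half, put $U=F(X)$ and $\widehat U=\widehat F(X)$. The Dvoretzky–Kiefer–Wolfowitz inequality and Chernoff bounds for sums of uniform spacings show that, outside an event of probability $O(1/n)$,

$$\|\widehat F-F\|_\infty\le n^{-1/2}\ln n,\qquad |A|/2\le\Pr(\widehat U\in A\mid\widehat F)\le2|A|$$

for all intervals $A\subset[0,1]$ of length at least $(\ln n)^2/n$.

Condition on $\widehat F$ and apply Section 2.1 to $(\widehat U,Y)$, with centre $(\widehat F(x),y_0)$. The restriction on $\gamma$ is equivalent to $1/\gamma<2s+2+\kappa$. The cell widths therefore exceed $1/n$ by a power of $n$, as they also do in the monotone case.

Condition (a) was used only to bound the probabilities of the intervals $A_{jl}$, and the last display supplies these bounds. The event $\{\widehat U\in A_{jl}\}$ corresponds to an interval of values of $U$ of length at most $2|A_{jl}|$. Since the transformation preserves order, Step 2 remains valid after enlarging $A_1$. Finally, compute (5) conditionally on $U$. Replacing $U$ by $\widehat U$ changes the density by $O\{(n^{-1/2}\ln n)^{\min(s,1)}\}=o(h^s)$, which is absorbed in the Taylor remainder. □

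We now compare the theorem with related results. The minimax theory for conditional densities in [6,13], like the asymptotic theory in [7,10], concerns absolutely continuous laws. Saha and Ramdas [16] allow atoms in the law of the observations and recognize them through ties. In (2) the atoms move with a continuous covariate, so no observation in $W$ is repeated. Liu and Gao [14] find the pointwise minimax rate for a univariate density under arbitrary contamination. That risk does not vanish for a fixed contamination proportion, whereas the weights in (2) need not be small.

Arias-Castro, Donoho and Huo [1] detect a curve in uniform clutter, and Genovese et al. [8] estimate a manifold in such clutter. In those problems the background has a known form and the singular set is the object of interest. Here the background is the unknown target.

Moment matching is an established lower-bound method; see [12]. Exponents that depend on a number of components are familiar from finite mixtures [9]. In our construction the matched objects are moment measures of random graphs, and Lemma 3 handles the dependence caused by their continuity. We know of no earlier determination of the rate (3).

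## 3. Examples

In the first two models, $F$ is any continuous distribution function and the point of estimation satisfies $0<F(x)<1$ and $0<G(y)<1$. The density $g$ is twice continuously differentiable near $y$. The upper bounds do not use the location of $I'$, so the corollary applies at any such point.

*Model 1.* For $0<\theta<1$, the Cuadras–Augé copula $\min(u,v)\max(u,v)^{1-\theta}$ has $c(u,v)=(1-\theta)\max(u,v)^{-\theta}$ and one increasing singular curve. Its density is locally Lipschitz across the diagonal and smooth elsewhere. Without labels or knowledge of the margins, (1) can be estimated with error $O(n^{-1/4})$ at points of the curve and $O(n^{-1/3})$ at other points. This concerns (1) itself, before the rescaling in Remark 4 of [10].

*Model 2.* Mix a Frank or Gaussian copula with the two Fréchet bounds. The singular part lies on two monotone curves and $c$ is smooth. The rate $n^{-1/3}$ is attained at every interior point, including the point where the curves cross.

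*Model 3.* For the class $\mathcal P_\gamma$ with $s=2$, the minimax rate is $n^{-r}$ with $r$ as in Table 1.

**Table 1.** Minimax exponents for $s=2$.

| $\gamma$ | $q=1$ | $q=2$ | $q=3$ |
|---|---|---|---|
| $1$ | $1/3$ | $1/3$ | $1/3$ |
| $1/2$ | $4/13$ | $3/10$ | $8/27$ |
| $1/3$ | $2/7$ | $3/11$ | $4/15$ |

Within this Hölder scale, the benchmark $n^{-1/3}$ of [10] can be attained uniformly without labels if and only if $\gamma=1$.
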